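# POLYNOMIAL CONVERGENCE OF A NONSMOOTH EQUATION BASED METHOD FOR P-MATRIX COMPLEMENTARITY PROBLEMS WITH AN EXPOSED SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Newton points of a linear complementarity problem are the zeros of the affine pieces of its nonsmooth equation. This note shows that a rational P-matrix problem can be solved in polynomial time whenever its solution is nondegenerate and is a vertex of the convex hull of the Newton points. Without nondegeneracy, the same algorithm solves strongly monotone affine variational inequalities, hidden Minkowski problems and a class of network equilibrium problems. For an arbitrary P-matrix, polynomially many Newton steps suffice if the line search is replaced by a search over the convex hull of earlier Newton points. No bound is claimed for the cost of that search.

Newton-type methods for affine variational inequalities (AVI) and linear complementarity problems (LCP) work with a piecewise affine equation, and at each iteration they compute the zero of one of its pieces [1,2]. We call these zeros *Newton points*. Chen [3] proved that such methods stop finitely if they converge to a b-regular solution (see also [4]), but the argument does not bound the number of iterations. Even for a P-matrix the undamped method can cycle [5], and the bound in [6] for a smoothed method grows with a condition number. To our knowledge, no polynomial algorithm of any kind is known for the P-matrix LCP. The main tractable cases are defined by a property of the matrix, and each has its own method. Interior point methods are polynomial in the input size and the handicap of the matrix [7], or its handicap after optimal rescaling [8], and hidden Minkowski problems reduce to linear programs [9,10]. This note shows that a geometric property of the Newton points is enough: a nondegenerate solution can be found in polynomial time unless it is a convex combination of the other Newton points. The underlying condition holds in the positive definite and hidden Minkowski cases, and for every P-matrix it holds on a nonempty open set of right-hand sides.

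The algorithm adapts the "ellipsoid against hope" of Papadimitriou and Roughgarden [11], with the rounding to pure strategies of Jiang and Leyton-Brown [12]. Multilinearity of determinants takes the place of multilinearity of expected payoffs, as in the convex hull theorems of [13,14]. The closest algorithmic result known to us is the ellipsoid method of [15] for variational inequalities under the Minty condition. We show below that neither condition implies the other.

Let $S=\{x: Cx\le c,\ Ex=f\}$. The AVI asks for $x\in S$ with $(y-x)^T(Mx+q)\ge0$ for all $y\in S$. With multipliers $u$ and $v$, it is the equation

$$Mx+q+C^Tu+E^Tv=0,\qquad \min\{c-Cx,\;u\}=0,\qquad f-Ex=0. \tag{1}$$

The LCP is the equation

$$\min\{x,\;Mx+q\}=0. \tag{2}$$

Both have the following form. Let $h(z)=Az+b$ map $R^n$ to $R^N$, where $N>n$, and let $a_j^T$ be the rows of $A$. For a partition of $\{1,\dots,N\}$ into nonempty blocks $J_1,\dots,J_n$, consider

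$$H_i(z):=\min_{j\in J_i}h_j(z)=0,\qquad i=1,\dots,n. \tag{3}$$

A block with one element is a linear equation. The data are rational, and we clear denominators to make $A$ and $b$ integral. Let $\Delta\ge2$ be an integer bound on the absolute values of all minors of $[A\ b]$. By Hadamard's inequality, $\log\Delta$ may be taken polynomial in the input size.

A *selection* $\sigma$ picks one index $\sigma_i$ from each block, and $[A_\sigma\ b_\sigma]$ consists of the selected rows. If $A_\sigma$ is nonsingular, the Newton point of $\sigma$ is $z(\sigma)=-A_\sigma^{-1}b_\sigma$.

**DEFINITION 1.** *Equation (3) is* coherent *if $\det A_\sigma\ge0$ for all $\sigma$, with at least one strict inequality. It is* strictly coherent *if all these inequalities are strict.*

Equation (2) is strictly coherent exactly when $M$ is a P-matrix. A strictly coherent equation has exactly one solution $z^*$ [16]. It is *nondegenerate* if only one $h_j$ in each block vanishes at $z^*$.

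Singular selections are handled in homogeneous coordinates. For an $n\times(n+1)$ matrix $[B\ t]$, put

$$\zeta[B\ t]=(\xi,\tau)=(-\operatorname{adj}(B)\,t,\ \det B),\qquad \hat h(\xi,\tau)=A\xi+b\tau .$$

Then $B\xi+t\tau=0$. The entries of $\zeta$ are the signed maximal minors of $[B\ t]$. Hence $\zeta$ is linear in each row, and it is nonzero exactly when the rows are independent. Write

$$\zeta(\sigma)=\zeta[A_\sigma\ b_\sigma],\qquad g(\sigma)=\hat h(\zeta(\sigma)).$$

The entry $g_j(\sigma)$ is the determinant of $[A_\sigma\ b_\sigma]$ with the row $(a_j^T,b_j)$ appended, so it is an integer of absolute value at most $\Delta$. For nonsingular $A_\sigma$ we have $g(\sigma)=\det A_\sigma\cdot h(z(\sigma))$.

Call $\sigma$ *solving* if $\det A_\sigma>0$ and $g(\sigma)\ge0$, in which case $z(\sigma)$ solves (3). Call it *void* if $\zeta(\sigma)=0$, and *wrong* if it is neither solving nor void.

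**DEFINITION 2.** *A coherent equation (3) is* exposed *if some $\theta^*\ge0$ satisfies $\theta^{*T}g(\sigma)<0$ for every wrong $\sigma$.*

By Ville's theorem of the alternative, this holds exactly when no convex combination of the vectors $g(\sigma)$, $\sigma$ wrong, is nonnegative.

The following algorithm does not need to know $\theta^*$. It keeps a vector of weights on the pieces $h_j$, and a subproblem operator $G$ turns positive weights into a selection.

**ALGORITHM 1.**

Step 0. *(Initialization) Put $R=2N(N\Delta)^N$, $\theta^0=0\in R^N$, $Q_0=R^2I$ and $k=0$.*

Step 1. *(Subproblem) If $\theta^k_j\le0$ for some $j$, put $g^k=-e_j$ and go to Step 3. Otherwise put $\sigma^k=G(\theta^k)$ and $g^k=g(\sigma^k)$.*

Step 2. *(Termination Test) If $\sigma^k$ is solving, stop and return $z(\sigma^k)$.*

Step 3. *(Update) With $p=Q_kg^k/\sqrt{(g^k)^TQ_kg^k}$, put*

$$\theta^{k+1}=\theta^k-\frac{p}{N+1},\qquad Q_{k+1}=\frac{N^2}{N^2-1}\Big(Q_k-\frac{2}{N+1}\,pp^T\Big).$$

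*Increase $k$ by one and go to Step 1.*

Only one property of $G$ enters the convergence proof.

**CONDITION 1.** *For every $\theta>0$, the selection $\sigma=G(\theta)$ is not void and $\theta^Tg(\sigma)\ge0$.*

**THEOREM 1.** *Let (3) be coherent, let $G$ satisfy Condition 1, and put*

$$K=\lfloor 2N(N+1)(N+4)\ln(N\Delta)\rfloor+1 .$$

*Within $K$ iterations, Algorithm 1 either stops at a solution or generates wrong selections whose vectors $g(\sigma^k)$ have a nonnegative convex combination. If (3) is exposed, it stops at a solution.*

PROOF. By coherence, $A$ has rank $n$. Thus $g(\sigma)=0$ forces $\sigma$ to be solving or void, and Step 3 is well defined. That step is the central cut update of the ellipsoid

$$\mathcal E_k=\{\theta:(\theta-\theta^k)^TQ_k^{-1}(\theta-\theta^k)\le1\}.$$

The new ellipsoid contains $\{\theta\in\mathcal E_k:\theta^Tg^k\le(\theta^k)^Tg^k\}$, and its volume is at most $\exp(-1/(2N+2))$ times the old one [17].

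Suppose that $K$ iterations are completed and that the generated vectors $g(\sigma^k)$ have no nonnegative convex combination. By Ville's theorem, the polyhedron

$$\{\theta\ge0:\ \theta^Tg(\sigma^k)\le-1\text{ for all generated }\sigma^k\}$$

is nonempty. It has a vertex $\bar\theta$, whose entries are at most $N!\,\Delta^N\le(N\Delta)^N$ by Cramer's rule. The cube $\bar\theta+[0,1/(N\Delta)]^N$ lies in $\mathcal E_0$, and each of its points satisfies $\theta^Tg^k\le0$ for all $k<K$.

On the other hand, $(\theta^k)^Tg^k\ge0$, either by the choice of $j$ in Step 1 or by Condition 1. The cube therefore lies in $\mathcal E_K$, and

$$(N\Delta)^{-N}\le(2R)^N\exp\big(-K/(2N+2)\big).$$

Since $2RN\Delta\le(N\Delta)^{N+4}$, this contradicts the choice of $K$. The last assertion follows from Definition 2. ∎

It remains to construct $G$. Every solving selection meets the inequality in Condition 1. The point is that a selection meeting it can be found without solving (3).

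**SUBPROBLEM 1.** *Given $\theta>0$, let $T$ be the $n\times(n+1)$ matrix whose $i$th row is $\sum_{j\in J_i}\theta_j(a_j^T,b_j)$. For $i=1,\dots,n$ in turn, replace row $i$ of $T$ by a single row $(a_j^T,b_j)$ with $j\in J_i$, chosen so that the new matrix satisfies*

$$\zeta[T]\ne0\quad\text{and}\quad\theta^T\hat h(\zeta[T])\ge0. \tag{4}$$

*Let $G(\theta)$ be the resulting selection.*

**PROPOSITION 1.** *If (3) is coherent, then Subproblem 1 is well defined, runs in polynomial time for rational $\theta$, and satisfies Condition 1.*

PROOF. For the initial matrix $T=[B\ t]$, multilinearity gives

$$\det B=\sum_\sigma\theta_{\sigma_1}\cdots\theta_{\sigma_n}\det A_\sigma>0,$$

so $\zeta[T]=(\xi,\tau)\neq0$. Moreover, $\theta^T\hat h(\xi,\tau)$ is the sum of the entries of $B\xi+t\tau$, which is zero. Thus (4) holds at the start.

Suppose that (4) holds before row $i$ is replaced, and let $T_j$ be the matrix obtained by choosing $j\in J_i$. Then

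$$\zeta[T]=\sum_{j\in J_i}\theta_j\,\zeta[T_j].$$

At least one term is nonzero. If $\theta^T\hat h$ were negative on every nonzero term, it would be negative on $\zeta[T]$. Hence some $T_j$ satisfies (4).

After the last replacement, (4) is Condition 1. The procedure evaluates $\zeta$ for at most $N$ matrices, each of polynomial size. ∎

In the strictly coherent case, the procedure first solves a weighted linear system. Each replacement then moves the solution along the line on which the other $n-1$ equations hold. With rank-one updates of $B^{-1}$, the total cost is $O(n^3+nN)$ arithmetic operations, the same order as for an ordinary Newton step. We can now state the main result.

**THEOREM 2.**

(a) *There is a deterministic polynomial-time algorithm that, given a coherent equation (3), returns either an exact solution or a certificate that the equation is not exposed.*

(b) *Let (3) be strictly coherent with a nondegenerate solution $z^*$. Then (3) is exposed if and only if $z^*$ is a vertex of the convex hull of the Newton points. In that case $z^*$ is computed in polynomial time.*

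PROOF. (a) Use Algorithm 1 with Subproblem 1, and carry out Step 3 in the rounded form of [17, Theorem 3.2.1 and its proof]. That form uses polynomially many digits, retains every convex subset of the initial ball that satisfies all the cuts, and reduces the volume by the factor $\exp(-1/(5N))$ per step. The proof of Theorem 1 applies with $3K$ in place of $K$. If no solution is found, the generated selections are the certificate. The convex combination itself can be obtained by linear programming.

(b) If (3) is exposed, the affine function $\theta^{*T}h$ is nonnegative at $z^*$ and negative at every other Newton point. So $z^*$ is a vertex.

Conversely, suppose that $z^*$ is a vertex. Some affine function $\ell$ vanishes at $z^*$ and is negative at all other Newton points. Let $\sigma^*$ be the solving selection. Since $A_{\sigma^*}$ is nonsingular, we can write $\ell=\sum_i\lambda_ih_{\sigma^*_i}$. If $J_i$ has one element, then $h_{\sigma_i^*}$ vanishes at every Newton point, and we may replace $\lambda_i$ by zero.

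Otherwise, let $\sigma$ arise from $\sigma^*$ by changing $\sigma^*_i$ to another $j\in J_i$, and put $d=A_{\sigma^*}^{-1}e_i$. Then $a_j^Td=\det A_\sigma/\det A_{\sigma^*}>0$, and

$$z(\sigma)=z^*+td,\qquad t=-h_j(z^*)/a_j^Td<0.$$

Thus $\lambda_it=\ell(z(\sigma))<0$, so $\lambda_i>0$. The weights $\lambda_i$ on the indices $\sigma^*_i$, with zeros elsewhere, satisfy Definition 2. ∎

We now apply these results to problems whose tractability has three different sources: monotonicity, order, and conservation of flow. The algorithm is not told which structure is present. The first corollary includes strictly convex quadratic programs and needs no b-regularity.

**COROLLARY 1.** *Let $M$ be positive definite, not necessarily symmetric, let $S$ be nonempty, and let $E$ have independent rows. Then (1) is coherent. Within $K$ iterations, Algorithm 1 with Subproblem 1 generates a Newton point whose $x$-part solves the AVI, and this solution is obtained in polynomial time.*

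PROOF. Write $s=c-Cx$. A selection imposes $s_i=0$ on some set $\eta$ and $u_i=0$ outside it. For $\varepsilon\ge0$, replace each selected $s_i$ by $s_i+\varepsilon u_i$. The determinant of the resulting system is that of

$$\begin{bmatrix}M&C_\eta^T&E^T\\-C_\eta&\varepsilon I&0\\-E&0&0\end{bmatrix}.$$

This matrix has a positive semidefinite symmetric part, so its determinant is nonnegative. It is nonsingular if $\varepsilon>0$ or $\eta=\emptyset$. This proves coherence.

Let $(x^*,u^*,v^*)$ solve (1). Let $\theta^*$ give weight $u_i^*$ to $s_i$, weight $s_i^*$ to $u_i$, and weight zero to the linear equations. Every $z=(x,u,v)$ that satisfies the linear equations in (1) obeys

$$(x-x^*)^TM(x-x^*)=(u-u^*)^T(s-s^*)=u^Ts-\theta^{*T}h(z). \tag{5}$$

At a Newton point $u^Ts=0$. Hence $\theta^{*T}g(\sigma)<0$ whenever $A_\sigma$ is nonsingular and $x\ne x^*$.

Now let $\sigma$ be singular but not void. For $\varepsilon>0$, the zero of the modified system has $u^Ts\le0$, so $\theta^{*T}h\le0$ there by (5). Multiplying by the determinant and letting $\varepsilon\to0$ gives $\theta^{*T}g(\sigma)\le0$.

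To see that this is strict, write $\zeta(\sigma)=(\xi,0)$, where $\xi=(x,u,v)\ne0$ lies in the kernel of $A_\sigma$. The kernel equations give $x^TMx=0$, so $x=0$ and $C^Tu+E^Tv=0$. Therefore

$$\theta^{*T}g(\sigma)=s^{*T}u=c^Tu+f^Tv.$$

If this were zero, $(u_\eta,v)$ would be a dependence among the rows of $[A_\sigma\ b_\sigma]$, and $\sigma$ would be void.

By Theorem 1, the algorithm either stops or generates some $\sigma$ with $\theta^{*T}g(\sigma)\ge0$. That selection is nonsingular and has $x=x^*$. Whether a given $x$ solves the AVI can be tested by linear programming. ∎

Recall that $M$ is *hidden Minkowski* if $MX=Y$ for Z-matrices $X,Y$ such that $Xy>0$ and $Yy>0$ for some $y>0$ (see [9,10] for equivalent definitions).

**COROLLARY 2.** *The LCP (2) is strictly coherent and exposed for every $q$, and so is solved in polynomial time, in each of the following cases:*

(a) *$DM$ is positive definite for some positive diagonal matrix $D$;*

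(b) *$M$ is hidden Minkowski;*

(c) *$M$ is obtained from such matrices by repeatedly taking principal pivots and forming block triangular matrices with arbitrary off-diagonal blocks.*

PROOF. All these matrices are P-matrices [10]. In each case we find a $\theta^*$ that also satisfies $\theta^{*T}h(z^*)=0$. Write $w=Mx+q$.

(a) At a Newton point $x\ne x^*$,

$$0<(x-x^*)^TD(w-w^*)=-(Dw^*)^Tx-(Dx^*)^Tw.$$

(b) Substitute $x=Xz$, which does not change the values of $h$ at the Newton points. Each $A_\sigma$ is then a Z-matrix with $A_\sigma y>0$, so $A_\sigma^{-1}\ge0$. Since $A_\sigma(z^*-z(\sigma))=h_\sigma(z^*)\ge0$, we get $z(\sigma)\le z^*$. Put the weights $A_{\sigma^*}^{-T}\mathbf 1\ge0$ on a solving selection $\sigma^*$. Then $\theta^{*T}h(z)=\mathbf 1^T(z-z^*)$, which is negative at every Newton point other than $z^*$.

(c) A principal pivot only exchanges the names of some $x_i$ and $w_i$. For a block lower triangular matrix, let $\theta^1$ be weights for the first diagonal block. Let $\theta^2$ be weights for the second, with the first group of variables fixed at its solution. Take $(\theta^1,\varepsilon\theta^2)$ with $\varepsilon>0$ small. If the first part of a wrong Newton point is incorrect, the first term is negative and dominates. Otherwise the first term is zero and the second is negative. ∎

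Next consider a network with one-way links. Link $k$ runs from node $i(k)$ to a different node $j(k)$ and has coefficients $\alpha_k,\beta_k>0$. The node levels $p$ and link flows $x$ must satisfy

$$Wp+\sum_kx_k\,(e_{i(k)}-e_{j(k)})=f,\qquad x_k=\max\{0,\ \alpha_kp_{i(k)}-\beta_kp_{j(k)}\}. \tag{6}$$

The second relation is $\min\{x_k,w_k\}=0$ with $w_k=x_k-\alpha_kp_{i(k)}+\beta_kp_{j(k)}$. No symmetry is assumed. The model is of gross substitutes type, and cutting plane methods for markets of that type appear in [18].

**COROLLARY 3.** *If $W$ is a Z-matrix with positive column sums and $f>0$, then (6) is strictly coherent and exposed, and so is solved in polynomial time.*

PROOF. For any selection, eliminating $x$ leaves a Z-matrix with the same column sums as $W$. Its determinant equals $\det A_\sigma$ and is positive, and its inverse is nonnegative. So (6) is strictly coherent, and every Newton point $(p,x)$ has $p>0$.

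Put $r_i=p_i/p_i^*$ and $\varphi(s,t)=s\ln(s/t)-s+t\ge0$. Multiply the $i$th balance equation at $(p,x)$ by $\ln r_i$, and the one at $(p^*,x^*)$ by $r_i-1$. Subtract, and sum over $i$. With $\omega_i$ the $i$th column sum of $W$, this gives

$$\sum_i\omega_ip_i^*\varphi(r_i,1)+\sum_{i\ne j}|W_{ji}|\,p_i^*\varphi(r_i,r_j)+\sum_kT_k=\sum_if_i(\ln r_i-r_i+1),$$

where, for a link $k$ from $i$ to $j$,

$$T_k=x_k\ln(r_i/r_j)-x_k^*(r_i-r_j).$$

Hence $\sum_kT_k<0$ unless $p=p^*$.

Fix $k$, and put $\lambda=\alpha_kp_i^*$ and $\mu=\beta_kp_j^*$. At a Newton point, $x_k$ is either $0$ or $\lambda r_i-\mu r_j$.

If $\lambda\le\mu$, then $x_k^*=0$. Since $(s-t)\ln(s/t)\ge0$, both values of $x_k$ give $T_k\ge x_k\ln(\mu/\lambda)$. Give $x_k$ the weight $\ln(\mu/\lambda)$.

If $\lambda>\mu$, then $x_k^*=\lambda-\mu$. When $w_k=0$, we have $T_k=\lambda\varphi(r_i,r_j)+\mu\varphi(r_j,r_i)\ge0$. When $x_k=0$, we have

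$$T_k=x_k^*(r_j-r_i)\ge(x_k^*/\lambda)(\mu r_j-\lambda r_i)=(x_k^*/\lambda)\,w_k.$$

Give $w_k$ the weight $x_k^*/\lambda$.

Let all other weights be zero. Then $\theta^{*T}h\le\sum_kT_k<0$ when $p\ne p^*$. When $p=p^*$, each link contributes zero to $\theta^{*T}h$ if $x_k=x_k^*$, and a negative amount otherwise. ∎

Theorem 2 also applies to turn-based zero-sum stochastic games with a discount factor $\delta\in[0,1)$, whose connection with P-matrices is known [19]. Let $J_i$ be the set of actions at state $i$, where action $j$ has reward $\rho_j$ and transition row $P_j$.

**COROLLARY 4.** *Suppose that every state has a unique optimal action, and that the value vector of the game is a vertex of the convex hull of the value vectors of all pairs of pure stationary strategies. Then the game is solved in time polynomial in its binary size, including that of $\delta$.*

PROOF. Put $h_j(z)=\pm(z_i-\rho_j-\delta P_jz)$ for $j\in J_i$, with the plus sign at the states of the maximizer. Then (3) is the optimality equation, and its Newton points are the value vectors of the strategy pairs. Since $\det(I-\delta P_\sigma)>0$, all the determinants $\det A_\sigma$ have one sign. It can be made positive by negating one variable. Apply Theorem 2(b). ∎

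Unlike membership in a matrix class, being exposed excludes no strictly coherent matrix.

**PROPOSITION 2.** *Suppose that $\det A_\sigma>0$ for all $\sigma$, and let $\sigma^*$ be any selection. There is a nonempty open set of real vectors $b$ for which (3) is exposed and $\sigma^*$ is solving.*

PROOF. Put $b_{\sigma_i^*}=0$, and $b_j=\varepsilon^i$ for the other $j\in J_i$. Then $0$ is a nondegenerate solution. Let $\theta^*$ have the entry $\varepsilon^i$ at $\sigma_i^*$ and zeros elsewhere.

Suppose that $\sigma$ first differs from $\sigma^*$ in block $i$. Then $z(\sigma)=-\varepsilon^i(A_\sigma^{-1}e_i+O(\varepsilon))$, and $h_{\sigma_l^*}(z(\sigma))=0$ for $l<i$. Hence

$$\theta^{*T}h(z(\sigma))=-\varepsilon^{2i}\big(\det A_{\sigma^*}/\det A_\sigma+O(\varepsilon)\big)<0$$

for small $\varepsilon>0$. These inequalities and nondegeneracy persist for nearby $b$. ∎

For an LCP, a translation of $z$ brings $b$ to the form $(0,q)$. So every P-matrix has a nonempty open set of exposed instances, whatever its handicap. In contrast, the Minty condition, $(x-x^*)^T(Mx+q)\ge0$ for all $x\ge0$, forces $M$ to be copositive.

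Not every P-matrix LCP is exposed, so Theorem 2 does not settle the general problem. Following [20], take

$$M=\begin{bmatrix}1&3&0\\0&1&3\\3&0&1\end{bmatrix},\qquad q=\mathbf 1 .$$

The wrong Newton points $(2,-1,0)$, $(0,2,-1)$ and $(-1,0,2)$ have the mean $\mathbf 1/3$, at which $h>0$. This instance does satisfy the Minty condition, with $x^*=0$.

Even for such instances, the convex hull of the Newton points yields a polynomial number of iterations. Let (3) be strictly coherent. Given $z$, keep in each block only the pieces that attain the minimum at $z$, and let $\mathcal N(z)$ be the unique solution of the reduced equation. This is the B-differentiable Newton subproblem of [1], and $\mathcal N(z)$ is a Newton point. The next result keeps that subproblem and widens only the line search. It bounds the number of subproblems, not the running time, because we do not know how to carry out the search efficiently. The proof uses the universal barrier of [21].

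**THEOREM 3.** *Let (3) be strictly coherent and let $z^0$ be any Newton point. There are points $z^1,\dots,z^L$, with $L=O(n^3\log(n\Delta))$, such that*

$$z^{k+1}\in Z_k:=\operatorname{conv}\{z^0,\mathcal N(z^0),\dots,\mathcal N(z^k)\}\quad(0\le k<L),\qquad \mathcal N(z^L)=z^*.$$

PROOF. We first quantify the local result of [3]. We have $\mathcal N(z)=z(\sigma)=z-A_\sigma^{-1}H(z)$ for a selection $\sigma$ of retained pieces. The entries of $a_j^TA_\sigma^{-1}$ are at most $\Delta$ in absolute value, so

$$h_j(\mathcal N(z))\ge-(1+n\Delta)\|H(z)\|_\infty\quad\text{for all }j.$$

A negative value of $h_j$ at a Newton point is at most $-1/\Delta$. Thus

$$\mathcal N(z)\ne z^*\ \Longrightarrow\ \|H(z)\|_\infty\ge\frac1{\Delta(1+n\Delta)}. \tag{7}$$

Moreover, $d=\mathcal N(z)-z$ satisfies $H(z+td)=(1-t)H(z)$ for small $t\ge0$.

If $z^*\in Z_k$, take $z^{k+1}=z^*$ and stop. Otherwise $Z_k$ has some dimension $m\ge1$. Let $V$ be the linear space parallel to it. For $z$ in the relative interior of $Z_k$, put

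$$\Pi_k(z)=\{y\in V:\ y^T(z'-z)\le1\text{ for all }z'\in Z_k\},$$

$$\Psi_k(z)=(m+1)\ln\|H(z)\|_\infty+\ln\operatorname{vol}_m\Pi_k(z).$$

The first term is bounded below on $Z_k$, and the second tends to infinity at the relative boundary. Let $z^{k+1}$ minimize $\Psi_k$, with value $\psi_k$, and put $d=\mathcal N(z^{k+1})-z^{k+1}\neq 0$.

If $d\notin V$, the dimension increases, which can happen at most $n$ times. Suppose that $d\in V$. For small $u\in V$, the standard formula for polar volumes is

$$\operatorname{vol}_m\Pi_k(z+u)=\int_{\Pi_k(z)}(1-y^Tu)^{-m-1}\,dy.$$

So the derivative of $\Psi_k$ at $z^{k+1}$ along $d$ is $(m+1)(\bar y^Td-1)$, where $\bar y$ is the centroid of $\Pi_k(z^{k+1})$. Minimality gives $\bar y^Td\ge1$, and hence

$$\Pi_{k+1}(z^{k+1})\subseteq\{y\in\Pi_k(z^{k+1}):\ y^Td\le\bar y^Td\}.$$

By Grünbaum's inequality [22], a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-\exp(-1)$ of its volume. Therefore $\psi_{k+1}\le\psi_k-1/3$, unless $z^*\in Z_{k+1}$.

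It remains to bound $\psi_k$. On $Z_k$, both $\|z\|_\infty$ and $\|H(z)\|_\infty$ are at most $\Delta$. So $\Pi_k(z)$ contains a ball of radius $1/(2\sqrt n\,\Delta)$. Together with (7), this gives $\psi_k\ge-O(n\log(n\Delta))$ as long as $\mathcal N(z^{k+1})\ne z^*$.

For an upper bound, take $m+1$ affinely independent Newton points in $Z_k$. The coordinates of each have a common denominator of at most $\Delta$, so their simplex has volume at least $\Delta^{-m-1}/m!$. Its heights are then at least $\Delta^{-m-1}(2\sqrt n\,\Delta)^{1-m}$. It therefore contains a ball of radius $(n\Delta)^{-O(n)}$ about its centroid. Evaluating $\Psi_k$ there gives $\psi_k\le O(n^2\log(n\Delta))$.

Each dimension thus accounts for $O(n^2\log(n\Delta))$ iterations, and the theorem follows. ∎
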